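# Weight and Space in the Enumeration of Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $B$-formula is built from a fixed finite set $B$ of Boolean connectives. Schmidt classified the complexity of listing the models of $B$-formulae by weight, with one case left open, and asked whether exponential space is needed. We settle the open case: if the connectives are 0-separating of degree 2, the models can be listed by non-increasing weight with polynomial delay, for arbitrary non-negative weights on the variables. This completes the dichotomy.

We then study space for unit weights. For connectives that are 0-separating of degree $k$, the models of weight at least $n/k$ of an $n$-variable formula can be listed in order with polynomial delay and polynomial space. Under a non-uniform hardness assumption, which holds if some language in UP has no circuits of size $2^{n/2}n^{O(1)}$, the constant $1/k$ is optimal and we obtain a polynomial-space classification for every $B$. For deterministic algorithms that only evaluate the formula, we determine without assumptions the optimal product of delay and space, up to polynomial factors, in the remaining monotone and degree-2 0-separating cases.

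**Keywords:** Enumeration, polynomial delay, polynomial space, Post's lattice, intersecting families

## 1 Introduction

An enumeration algorithm lists the solutions of an instance, each exactly once. Its efficiency is usually measured by the delay between successive outputs [11]. If the best solutions are to come first, polynomial delay is often obtained by storing exponentially many of them, so space becomes a second concern.

For propositional formulae, such questions were first classified in the constraint setting. Creignou and Hébrard [7] treated enumeration in arbitrary order, and Creignou, Olive and Schmidt [8] treated enumeration by weight. A different family of fragments, introduced by Lewis [14], arises from restricting the connectives to a set $B$. Böhler et al. [3] classified unordered and lexicographic enumeration for circuits over $B$.

Our starting point is the work of Schmidt [16] on $B$-formulae. Assume $\mathrm P\ne\mathrm{NP}$. He showed that models can be listed by non-increasing number of ones with polynomial delay exactly when the connectives are all monotone, all affine, or all 0-separating of degree 2. For the third fragment he used the Erdős–Ko–Rado theorem, which counts sets of a fixed size. The argument does not extend to weighted variables, and that case remained open. He obtained polynomial space for disjunctive, conjunctive, affine and 0-separating connectives, and asked whether the exponential space of his other algorithms can be avoided.

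We strengthen this classification in three ways.

1. **Weights.** The open case has polynomial delay, with at most two evaluations of the formula per output. Thus the dichotomy holds for arbitrary non-negative weights (Theorem 6). The algorithms work for every monotone objective computable in polynomial time.

2. **Polynomial space.** For unit weights and connectives that are 0-separating of degree $k$, polynomial delay and polynomial space suffice down to weight $n/k$ (Proposition 8). Under a non-uniform assumption (NS), we determine for every $B$ and every rational $\alpha\in[0,1)$ whether they suffice down to weight $\alpha n$ (Theorem 11). Under (NS) we also classify weights given in unary (Theorem 12).

3. **Delay against space.** In the remaining monotone and degree-2 0-separating cases with unit weights, we give algorithms that trade delay for space. They are optimal up to polynomial factors among deterministic algorithms that only evaluate the formula (Theorem 16). The exponent is different for each degree of separation.

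For the first result we replace the Erdős–Ko–Rado theorem by the Harris–Kleitman inequality [10, 13], which applies to every initial segment of a weight order. For the second we average over permutations of a covering family, in the spirit of Katona [12] and Frankl [9]. Doing so along a chain of groups yields an algorithm, whose delay we regularize by a theorem of Capelli and Strozecki [5]. The lower bounds restart an algorithm from one of its configurations, as is customary in time–space tradeoffs [4].

Section 2 fixes notation. Section 3 treats arbitrary weights, Section 4 polynomial space, and Section 5 the tradeoff. Section 6 concludes, and the appendix contains one deferred construction.

## 2 Preliminaries

### 2.1 Complexity Theory

Algorithms are deterministic random access machines. The *delay* bounds the time before the first output, between outputs, and after the last output. The *space* is the number of bits needed to describe a configuration. A run of $T$ steps in space $s$ can be simulated by a circuit of size $Ts^{O(1)}$.

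DelayP is the class of enumeration problems solvable with polynomial delay, and SpaceDelayP additionally requires polynomial space. Any prescribed order must be respected. We call an enumeration problem NP-hard if membership in DelayP implies $\mathrm P=\mathrm{NP}$. UP is the class of NP languages having a verifier with at most one witness per input.

An algorithm is *linearly incremental* if its $\ell$-th output occurs within $\ell p$ steps, where $p$ is polynomial in the input size. Here halting counts as one further output.

### 2.2 Propositional Formulae

For a formula with $n$ variables, assignments are vectors $a\in\{0,1\}^n$, ordered coordinatewise. We write $\bar a$ for the complement of $a$. Unless variable weights are given, the weight of $a$ is its number of ones, $|a|$. An *up-set* is a set of assignments closed upwards, and a *down-set* is closed downwards.

### 2.3 Clones of Boolean Functions

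Throughout, $B$ is a finite set of Boolean functions of positive arity. The clone $[B]$ is the closure of $B$ and the projections under composition. We need the following clones, where $k\ge2$.

| Clone | Members |
|---|---|
| $\mathsf M$, $\mathsf L$ | monotone functions, affine functions |
| $\mathsf V$, $\mathsf E$ | disjunctions, conjunctions (with constants) |
| $\mathsf S_0^k$ | any $k$ non-models, not necessarily distinct, share a 0-coordinate |
| $\mathsf S_0$ | $\bigcap_k \mathsf S_0^k$ |
| $\mathsf S_{00}^k$, $\mathsf S_{00}$ | non-constant monotone functions in $\mathsf S_0^k$, in $\mathsf S_0$ |
| $\mathsf S_{10}$ | non-constant monotone functions whose models share a 1-coordinate |
| $\mathsf S_{12}$ | generated by $x\wedge(y\to z)$ |
| $\mathsf D_1$ | self-dual functions with $f(1,\dots,1)=1$ |
| $\mathsf D_2$ | self-dual monotone functions |

The functions in $\mathsf S_0^k$ are called *0-separating of degree $k$*. The following facts can be read off Post's lattice [15].

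- **(P1)** $[B]$ contains neither $\mathsf S_{12}$ nor $\mathsf D_1$ if and only if it lies in $\mathsf S_0^2$, $\mathsf M$ or $\mathsf L$.
- **(P2)** If $[B]$ lies in none of $\mathsf S_0^2,\mathsf V,\mathsf E,\mathsf L$, then it contains $\mathsf S_{10}$ or $\mathsf D_1$.
- **(P3)** If $[B]$ lies in $\mathsf S_0^2$ but not in $\mathsf S_0$, there is a largest $k$ with $[B]\subseteq\mathsf S_0^k$. We then say that $B$ has *exact degree $k$*. In this case $\mathsf S_{00}^k\subseteq[B]$, or $k=2$ and $[B]=\mathsf D_2$.
- **(P4)** If $[B]$ lies in $\mathsf S_0$ but not in $\mathsf V$, then it contains $\mathsf S_{00}$.

A formula of logarithmic depth over a fixed finite subset of $[B]$ becomes a $B$-formula of polynomial size when each connective is replaced by a $B$-formula for it. If every connective depends on all its arguments, the set of variables is preserved.

## 3 Enumeration by Order of Non-increasing Weight

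We begin with the weighted problem.

> **Problem:** $\mathrm{wEnumSAT}^{\downarrow}(B)$
> **Instance:** a $B$-formula $\varphi$ and weights $w_1,\dots,w_n\in\mathbb N$, in binary
> **Task:** list the models $a$ of $\varphi$ by non-increasing $\omega(a)=\sum_i w_ia_i$

The algorithms of this section use only that $\omega$ is monotone and computable in polynomial time.

Write $a\prec b$ if $\omega(a)>\omega(b)$, or if $\omega(a)=\omega(b)$ and $a$ is lexicographically larger. This is a total order in which $a>b$ implies $a\prec b$. Hence *every initial segment of $\prec$ is an up-set*.

**Theorem 1 (Priority queue method [11, 16]).** *Let the solutions of each instance be totally ordered, with comparisons in polynomial time. Suppose that in polynomial time one can find the first solution or decide that none exists. Suppose also that for each solution $a$ one can compute in polynomial time a set $N(a)$ of solutions, such that every solution except the first lies in $N(a)$ for an earlier $a$. Then the solutions can be listed in order with polynomial delay.*

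For sums of weights, the next proposition is in [16]. We include a proof for general $\omega$.

**Proposition 2.** *If $[B]\subseteq\mathsf M$ or $[B]\subseteq\mathsf L$, the models of a $B$-formula can be listed in the order $\prec$ with polynomial delay.*

*Proof.* Let $N(a)$ consist of the models at Hamming distance at most 2 from $a$. If $a$ is not a coordinatewise maximal model, then $N(a)$ contains a larger model. In the monotone case, raise any zero. In the affine case, raise one variable on which the function does not depend, or two on which it does.

The same operations show that maximal models have at most one zero. They can therefore be found by testing, and any two are at distance at most 2. The first model is one of them, so Theorem 1 applies. ∎

In particular, taking the constant function 1, we can list all of $\{0,1\}^n$ in the order $\prec$ with polynomial delay. For $\mathsf S_0^2$ we show that every initial segment of this list is rich in models.

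**Theorem 3 (Harris [10], Kleitman [13]).** *If $U\subseteq\{0,1\}^n$ is an up-set and $W\subseteq\{0,1\}^n$ is a down-set, then $|U\cap W|\le |U||W|/2^n$.*

The following lemma restates the known fact that an intersecting family occupies at most half of a down-set; see also Berge [1].

**Lemma 4.** *If $f\in\mathsf S_0^2$, then at least half of the elements of every up-set are models of $f$.*

*Proof.* Let $W$ be the down-set generated by the non-models. If both $a$ and $\bar a$ belonged to $W$, non-models above them would share no 0-coordinate. Thus $|W|\le2^{n-1}$, and Theorem 3 gives $|U\cap W|\le|U|/2$ for every up-set $U$. ∎

**Proposition 5.** *If $[B]\subseteq\mathsf S_0^2$, the models of a $B$-formula can be listed in the order $\prec$ with polynomial delay and at most two evaluations of the formula per output.*

*Proof.* Generate all assignments in the order $\prec$, and keep an initially empty first-in first-out queue $Q$. Repeat the following round $2^{n-1}$ times.

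1. Generate the next two assignments.
2. Append those that satisfy the formula to $Q$.
3. Remove and output the head of $Q$.

Finally, output the rest of $Q$.

The first $2\ell$ assignments form an up-set, so they include at least $\ell$ models by Lemma 4. Before step 3 of round $\ell$, only $\ell-1$ models have been removed. Hence $Q$ is non-empty at that point. The queue preserves the order, and each round takes polynomial time. ∎

**Theorem 6.** *The problem $\mathrm{wEnumSAT}^{\downarrow}(B)$ is*

1. *NP-hard if $\mathsf S_{12}\subseteq[B]$ or $\mathsf D_1\subseteq[B]$,*
2. *in DelayP otherwise, that is, if $[B]$ lies in $\mathsf S_0^2$, $\mathsf M$ or $\mathsf L$.*

*Proof.* Schmidt [16, Section 5] proves the first part already for unit weights. The second follows from (P1) and Propositions 2 and 5. ∎

## 4 Enumeration within Polynomial Space

We now take unit weights and ask how far down the order one can get in polynomial space. Fix a rational $\alpha\in[0,1)$.

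> **Problem:** $\mathrm{EnumSAT}^{\downarrow}_{\alpha}(B)$
> **Instance:** a $B$-formula $\varphi$ with $n$ variables
> **Task:** list the models of weight at least $\alpha n$ by non-increasing weight

For $\alpha=0$ this is the problem of [16], shown there to be in SpaceDelayP when $[B]$ lies in $\mathsf S_0$, $\mathsf V$, $\mathsf E$ or $\mathsf L$. Stopping early gives the same result for every $\alpha$.

**Theorem 7 (Capelli and Strozecki [5]).** *Suppose that solutions have polynomial length, can be checked in polynomial time, and are listed by a linearly incremental algorithm in polynomial space. Then they can be listed, possibly in a different order, with polynomial delay and polynomial space. The new algorithm works by simulating copies of the given one.*

Since the order may change, we apply this theorem to one weight at a time. We must then find models of that weight at a steady rate, without relying on the models of larger weight.

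**Proposition 8.** *If $[B]\subseteq\mathsf S_0^k$ and $\alpha\ge1/k$, then $\mathrm{EnumSAT}^{\downarrow}_{\alpha}(B)\in\mathrm{SpaceDelayP}$.*

*Proof.* Let $t$ be an integer with $n/k\le t\le n$. By Theorem 7, it suffices to list the models of weight $t$ with a linearly incremental algorithm in polynomial space.

*A balanced cover.* For $0\le i<k$ define $r^i\in\{0,1\}^n$ by
$$r^i_p=\left\lfloor\frac{(p+i)t}{n}\right\rfloor-\left\lfloor\frac{(p+i-1)t}{n}\right\rfloor\qquad(1\le p\le n).$$
The number of ones among its first $j$ coordinates is
$$c_{i,j}=\lfloor (j+i)t/n\rfloor-\lfloor it/n\rfloor\in\{\lfloor jt/n\rfloor,\ \lfloor jt/n\rfloor+1\},$$
and $c_{i,n}=t$. Since $kt\ge n$, for every $p$ we have
$$\sum_{i<k}r^i_p=\lfloor(p+k-1)t/n\rfloor-\lfloor(p-1)t/n\rfloor\ge1.$$
Thus the $k$ vectors have weight $t$ and share no 0-coordinate.

*Growing orbits.* For $0\le j\le n$, let $G_j$ be the group of permutations of the first $j$ coordinates. Let $O_{i,j}$ be the orbit of $r^i$ under $G_j$. It consists of the assignments of weight $t$ that agree with $r^i$ after position $j$. The orbits grow with $j$, and $O_{i,n}$ contains all assignments of weight $t$.

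Put $b_j=\min_i|O_{i,j}|$. We have $|O_{i,j}|=\binom{j}{c_{i,j}}$, and for fixed $j$ the $c_{i,j}$ differ by at most one. Hence $|O_{i,j}|\le nb_j$. For $j<n$, the group $G_j$ has index $j+1$ in $G_{j+1}$, so
$$|O_{i,j+1}|\le n^2b_j.\tag{1}$$

Let $M_j$ be the number of models in $\bigcup_iO_{i,j}$. For every $\pi\in G_j$, the vectors $\pi r^0,\dots,\pi r^{k-1}$ share no 0-coordinate, so one of them is a model. For some $i$, therefore, $\pi r^i$ is a model with probability at least $1/k$ when $\pi$ is uniform in $G_j$. As $\pi r^i$ is uniform in $O_{i,j}$,
$$M_j\ge b_j/k.\tag{2}$$

*The algorithm.* In stage $j=0,\dots,n$, scan $O_{0,j},\dots,O_{k-1,j}$. Output an assignment if it is a model and belongs to no previously scanned orbit. Membership in an orbit is decided by comparing suffixes. Thus each model of weight $t$ is output once, each scanned assignment costs polynomial time, and the space is polynomial.

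Stage 0 scans $k$ assignments. By (1) and (2), stages $0,\dots,j+1$ together scan at most
$$(n+1)kn^2b_j\le(n+1)k^2n^2M_j$$
assignments. If the $\ell$-th output occurs in stage $j+1$, then $\ell>M_j$, so it occurs within $\ell$ times a polynomial number of steps. Taking $j=n-1$ gives the same bound for halting. ∎

We turn to the converse. Some assumption is needed, because $\mathrm P=\mathrm{NP}$ would put all these problems in SpaceDelayP by backtracking.

Say that *circuits have short seeds* if there are an algorithm $G$ and a polynomial $p$ with the following property. For every Boolean circuit $C$ there is a string of length at most $p(|C|)$, its *seed*, on which $G$ lists the models of $C$ with delay and space at most $p(|C|)$. The seed need not be easy to find. Our assumption is:

> **(NS)** Circuits do not have short seeds.

It implies $\mathrm P\neq\mathrm{NP}$. The next lemma gives two sufficient conditions for it.

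**Lemma 9.** *If (NS) fails, then both of the following hold.*

1. *Every language in UP has circuits of size $2^{n/2}n^{O(1)}$, where $n$ is the input length.*
2. *For every polynomial-time function from $2n$ bits to $n$ bits, there is advice of length $n^{O(1)}$ from which, for every $K\le2^n$, one can produce $K$ distinct inputs with the same image in time $Kn^{O(1)}$.*

*Proof.* For the first part, fix $u\in\{0,1\}^{\lceil n/2\rceil}$. Let $C_u$ accept $(v,y)$ if $y$ is the witness, padded to a fixed length, for the $n$-bit input $uv$. This circuit has polynomial size and at most $2^{n/2}$ models. On input $uv$, look up the seed of $C_u$ in a table and simulate $G$. Accept if some output begins with $v$. The table and the simulation both have circuits of size $2^{n/2}n^{O(1)}$.

For the second part, some value has at least $2^n$ preimages. Use the seed of a circuit accepting exactly these preimages. ∎

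The first conclusion holds however long the polynomial-length witnesses are. The second is the kind of attack that the keyless multi-collision resistant hash functions of Bitansky, Kalai and Paneth [2] are assumed to resist.

**Proposition 10.** *Suppose that $\mathsf S_{10}\subseteq[B]$, or $\mathsf D_1\subseteq[B]$, or $B$ has exact degree $k$ and $\alpha<1/k$. Then for every circuit $C$ there are a $B$-formula $\varphi$ of size $|C|^{O(1)}$, with $n$ variables, and an integer $t\ge\alpha n$ with the following property. Restriction to the inputs of $C$ is a bijection from the models of $\varphi$ of weight $t$ to the models of $C$.*

The proof is in the appendix.

**Theorem 11.** *The problem $\mathrm{EnumSAT}^{\downarrow}_{\alpha}(B)$ is*

1. *in SpaceDelayP if $[B]$ lies in $\mathsf S_0$, $\mathsf V$, $\mathsf E$ or $\mathsf L$, or in $\mathsf S_0^k$ for some $k\ge 2$ with $\alpha\ge1/k$,*
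2. *not in SpaceDelayP otherwise, assuming (NS).*

*Proof.* The first part follows from [16] and Proposition 8. In every other case, (P2) and (P3) show that Proposition 10 applies.

Suppose that an algorithm $A$ solves the problem with polynomial delay and space. Given $C$, take $\varphi$ and $t$ from Proposition 10, and let $K$ be the number of models of $C$. The $K$ models of $\varphi$ of weight $t$ are output consecutively.

The seed consists of $\varphi$, the names of the inputs of $C$, the number $K$ and, if $K>0$, the configuration of $A$ just before the first of these outputs. It has polynomial length. The algorithm $G$ resumes $A$ for $K$ outputs and restricts each to the inputs of $C$. It has polynomial delay and space, contradicting (NS). ∎

For $\alpha=0$ and under (NS), the four polynomial-space cases of [16] are therefore the only ones. They are also exactly the tractable cases for non-decreasing weight [16], so in polynomial space the two orders have the same classification.

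Weights do not change the boundary for polynomial delay in Theorem 6. Under (NS), even small weights change it for polynomial space.

**Theorem 12.** *With weights given in unary, $\mathrm{wEnumSAT}^{\downarrow}(B)$ is*

1. *in SpaceDelayP if $[B]$ lies in $\mathsf V$, $\mathsf E$ or $\mathsf L$,*
2. *not in SpaceDelayP otherwise, even for weights in $\{1,2\}$, assuming (NS).*

*Proof.* In the first case, $n+1$ evaluations identify the disjunction, conjunction or affine function. It can then be evaluated by reading the variables in order with one bit of state. As in [8], dynamic programming over position, state and remaining weight decides whether a prefix extends to a model of a given weight. Apply backtracking to each of the polynomially many weights in turn.

In the second case, if $[B]\not\subseteq\mathsf S_0$, use Theorem 11 with $\alpha=0$. Otherwise $\mathsf S_{00}\subseteq[B]$ by (P4). Given a circuit $C$, take the formula $\nu_1$ and the weight $t$ from the appendix. Replace each connective $q(x,y,z)$ by $v\vee q(x,y,z)$, a function in $\mathsf S_{00}$, where $v$ is one new variable.

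Give $v$ weight 1 and every other variable weight 2. An assignment of weight $2t$ has $v=0$, so the models of this weight correspond to those of $C$. The proof of Theorem 11 now applies. ∎

## 5 Trading Delay for Space

For $[B]\subseteq\mathsf S_0^2$ or $[B]\subseteq\mathsf M$, the first part of Theorem 11 leaves two cases, by (P2) and (P3). We assign a number $\gamma$ to each.

- **(i)** $B$ has exact degree $k$ and $\alpha<1/k$. Put $\gamma=1/k$.
- **(ii)** $\mathsf S_{10}\subseteq[B]\subseteq\mathsf M$. Put $\gamma=\max(\alpha,1/2)$.

Let $h(x)=-x\log_2x-(1-x)\log_2(1-x)$.

A *query algorithm* receives $n$ and can evaluate an otherwise unknown $n$-ary function in $[B]$ at unit cost. Running it on a formula $\varphi$ increases its delay and space by a factor polynomial in $|\varphi|$.

We first modify the usual buffering argument (see [5]) so that only outputs following a long wait are stored. Call an output *$\Delta$-late* if more than $\Delta$ steps have passed since the previous output, or since the start if it is the first. Halting again counts as an output.

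**Lemma 13.** *Let $A$ be linearly incremental and use polynomial space, and let $1\le\Delta\le2^{n^{O(1)}}$. If at most $g$ outputs of $A$ are $\Delta$-late, then the same sequence can be produced with delay $\Delta n^{O(1)}$ and space $(g+1)n^{O(1)}$.*

*Proof.* Suppose the $\ell$-th output occurs within $\ell p$ steps. Run two copies of $A$. Before producing each output, advance the first copy by $p$ steps. Whenever it makes a late output, append that output and its configuration to a queue.

Then run the second copy until its next output, for at most $\Delta$ steps. If it produces one, pass it on. Otherwise the next output is late. The first copy has already reached it, so it is at the head of the queue. Remove it, output it, and load the accompanying configuration into the second copy. The queue never has more than $g$ entries. ∎

**Proposition 14.** *In cases (i) and (ii), for every $1\le d\le2^n$, a query algorithm solves $\mathrm{EnumSAT}^{\downarrow}_{\alpha}(B)$ with delay $dn^{O(1)}$ and space $(1+2^{h(\gamma)n}/d)n^{O(1)}$.*

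*Proof.* We use the standard bound $\sum_{t\le\beta n}\binom nt\le2^{h(\beta)n}$ for $0<\beta\le1/2$.

In case (i), first run the algorithm of Proposition 8 down to weight $n/k$. Lemma 4, applied to $\{a:|a|\ge n/2\}$, shows that this produces at least $2^{n-2}$ models. Then test the remaining assignments of weight at least $\alpha n$ in order of non-increasing weight. There are at most $2^{h(\gamma)n}\le2^n$ of them, so the combined algorithm is linearly incremental. Its first phase has polynomial delay, and its second takes time $2^{h(\gamma)n}n^{O(1)}$.

In case (ii), the models, if any, form a tree rooted at $(1,\dots,1)$, in which the parent of a model is obtained by raising its last zero. For $t=n,\dots,\lceil\alpha n\rceil$, traverse this tree depth-first down to weight $t$ and output the models of weight $t$. If $K$ models have been output before a pass, that pass takes time $(K+1)n^{O(1)}$. Thus the algorithm is linearly incremental, and its total time is at most $2^{h(\gamma)n}n^{O(1)}$.

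Both algorithms use polynomial space. For $\Delta=dp(n)$, with a sufficiently large polynomial $p$, each has $O(1+2^{h(\gamma)n}/d)$ late outputs. Apply Lemma 13. ∎

**Proposition 15.** *In cases (i) and (ii), a query algorithm for $\mathrm{EnumSAT}^{\downarrow}_{\alpha}(B)$ with space $s$ and at most $d\ge1$ evaluations between consecutive outputs satisfies*
$$(s+1)d\ge2^{h(\gamma)n}/n^{O(1)}$$
*for all sufficiently large $n$.*

*Proof.* Put $t=\lceil n/k\rceil-1$ in case (i) and $t=\lceil\gamma n\rceil$ in case (ii). For large $n$ we have $0<t<n$ and $t\ge\alpha n$. Let $P=\{a:|a|=t,\ a_1=1\}$. Since $t=\gamma n+O(1)$,
$$|P|=\binom{n-1}{t-1}\ge2^{h(\gamma)n}/n^{O(1)}.$$
For $X\subseteq P$ we define $f_X\in[B]$ whose set of models of weight $t$ is $X$.

- In case (i) with $\mathsf S_{00}^k\subseteq[B]$, let $f_X(a)=1$ if and only if $a\in X$ or $|a|>t$. Any $k$ non-models have at most $kt<n$ ones in total, so $f_X\in\mathsf S_{00}^k$.
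- In case (ii), let $f_X(a)=1$ if and only if $a\in X$, or $a_1=1$ and $|a|>t$. Then $f_X\in\mathsf S_{10}$.
- If $[B]=\mathsf D_2$, the models of $f_X$ are the elements of $X$, the $a$ with $|a|=n/2$ and $a_1=1$, and the $a$ with $|a|>n/2$ and $\bar a\notin X$.

The last function is self-dual. To check monotonicity, suppose $a<b$, where $a$ is a model and $b$ is not. Then $t\le|a|<|b|\le n-t$, which gives $|a|\le n/2\le|b|$. The definition now forces $a_1=1$ and $b_1=0$, a contradiction.

In every case, an evaluation of $f_X$ can be answered with at most one membership question about $X$.

Let $K=\lfloor|P|/(6d)\rfloor$. We show $s\ge K$, and may assume $K\ge1$. Describe each $K$-element set $X\subseteq P$ by two items:

- the configuration of the algorithm on $f_X$ just before its first output of weight $t$;
- the sequence of answers to the distinct membership questions arising from then until its last output of weight $t$, padded with zeros to length $Kd$.

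These items allow us to repeat that part of the run, so they determine $X$. The sequence has at most $K$ ones. Therefore
$$(6d)^K\le\binom{|P|}{K}\le2^s\sum_{i\le K}\binom{Kd}{i}\le2^s(ed)^K.$$
Since $6>2e$, we get $s\ge K$, and hence $(s+1)d>|P|/6$. ∎

Together, the two propositions give the tradeoff.

**Theorem 16.** *In cases (i) and (ii), the optimal product of delay and space of deterministic query algorithms for $\mathrm{EnumSAT}^{\downarrow}_{\alpha}(B)$ is $2^{h(\gamma)n}$, up to polynomial factors. Up to such factors, it is attained at every delay between $1$ and $2^{h(\gamma)n}$.*

## 6 Conclusion

The classification of polynomial-delay enumeration by weight for $B$-formulae is now complete: for non-increasing order, non-negative weights create no new hard cases. For unit and unary weights, we also classified polynomial space under (NS). For unit weights, space distinguishes the members of the infinite chain $\mathsf S_0^2\supset\mathsf S_0^3\supset\cdots$, through the threshold $1/k$ under (NS) and through the exponent $h(1/k)$ for query algorithms. We have not studied space for binary weights. It would be interesting to know whether (NS) can be replaced by $\mathrm P\ne\mathrm{NP}$ in Theorem 11.

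## 7 Appendix

Following Schmidt [16], we simulate a constant by a tree of threshold gates. The simulation must be correct for all weights up to $\beta n$, for any fixed $\beta<1/k$. Cohen et al. [6] construct approximate threshold formulae of this kind explicitly. Existence suffices here, and it follows from Valiant's amplification argument [17].

Fix $k\ge2$. For $r\ge1$, let $T_r$ be the function of arity $kr+1$ that equals 1 when more than $r$ arguments are 1. Then $T_r\in\mathsf S_{00}^k$. For $k=2$ it is a majority function and also belongs to $\mathsf D_2$.

**Lemma 17.** *Let $0<\beta<1/k$. There is an $r$ such that, for all sufficiently large $n$, some $\{T_1,T_r\}$-formula $Z$ of depth $O(\log n)$ contains exactly the variables $x_1,\dots,x_n$ and vanishes on every assignment of weight at most $\beta n$.*

*Proof.* Put $c=\binom{k+1}{2}\ge3$. By Chebyshev's inequality, we can choose $r$ such that $T_r$ equals 1 with probability at most $1/(2c)$ whenever its arguments are independently 1 with probability at most $\beta$.

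Take a complete tree of $T_1$-gates of depth $\lceil\log_2n\rceil$. Place a $T_r$-gate at each leaf, and choose its arguments independently and uniformly from the variables.

Fix an assignment of weight at most $\beta n$. Let $\varepsilon_j$ be the probability that a gate $j$ levels above the $T_r$-gates equals 1. Then $\varepsilon_0\le1/(2c)$ and $\varepsilon_{j+1}\le c\varepsilon_j^2$, so $c\varepsilon_j\le2^{-2^j}$. The root therefore equals 1 with probability at most $2^{-n}/3$. By the union bound, with probability at least $2/3$ it vanishes on all these assignments.

There are at least $3^{\log_2n}\ge n^{3/2}$ variable occurrences. Hence some variable is missing with probability at most $ne^{-\sqrt n}$. For large $n$, some choice satisfies both requirements. ∎

*Proof of Proposition 10.* Introduce a variable for each gate of $C$. This gives a 3CNF formula $\chi(y_1,\dots,y_m)$ whose models restrict bijectively to the models of $C$. By adding variables fixed by unit clauses, we may assume that $m$ exceeds any given constant.

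Let $\chi^+$ be obtained by replacing each literal $\neg y_i$ by a new variable $y_i'$. For $p\ge1$ put
$$\nu_p=\bigwedge_{j=1}^{p}z_j\ \wedge\ \bigwedge_{i=1}^{m}(y_i\vee y_i')\ \wedge\ \chi^+,\qquad t=p+m.$$
A model of weight $t$ sets every $z_j$ and exactly one variable of each pair $y_i,y_i'$ to 1. So these models correspond bijectively to those of $C$. This remains true if further variables are added, since they must all be 0 at weight $t$.

Let $q(x,y,z)=x\wedge(y\vee z)$. Write $\nu_p$ with binary connectives in logarithmic depth. Replace $a\wedge b$ by $q(a,b,b)$ and $a\vee b$ by $q(z_1,a,b)$. Since $z_1$ is a conjunct, the function is unchanged. From now on $\nu_p$ denotes this $\{q\}$-formula.

*Case $\mathsf S_{10}\subseteq[B]$.* Here $q\in[B]$. Take $\varphi=\nu_p$, with $n=p+2m$ variables, and choose $p=O(m)$ so that $t\ge\alpha n$.

*Case $\mathsf D_1\subseteq[B]$.* Again let $n=p+2m$, and choose $p=O(m)$ so that $t\ge\max(\alpha,2/3)n$. Take $Z$ from Lemma 17 on these $n$ variables, with $k=2$ and $\beta=1/3$. Its connectives lie in $\mathsf D_2\subseteq\mathsf D_1$. By self-duality, $Z=1$ on all assignments of weight $t$.

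Define $g$ by
$$g(1,x,y,z)=q(x,y,z),\qquad g(0,x,y,z)=x\vee(y\wedge z).$$
Then $g\in\mathsf D_1$. Obtain $\varphi$ from $\nu_p$ by replacing each $q(\cdot,\cdot,\cdot)$ by $g(Z,\cdot,\cdot,\cdot)$.

*Case of exact degree $k$, with $\alpha<1/k$.* Fix $\beta$ with $\alpha<\beta<1/k$. Put $p=1$ and $n=\lceil t/\beta\rceil$. Then $n>2m+1$, and $\alpha n\le t\le\beta n$ for large $m$. Add new variables to reach $n$ in total, and take $Z$ from Lemma 17 on all of them. Then $Z=0$ on all assignments of weight $t$.

By (P3), the connectives of $Z$ lie in $[B]$, and so does one of the functions
$$g(v,x,y,z)=v\vee q(x,y,z)\in\mathsf S_{00},\qquad g(v,x,y,z)=\mathrm{maj}(v,x,\mathrm{maj}(x,y,z))\in\mathsf D_2.$$
Both satisfy $g(0,x,y,z)=q(x,y,z)$. Obtain $\varphi$ from $\nu_1$ by the same replacement as in the previous case.

In each case, $\varphi$ contains exactly the $n$ variables and agrees with $\nu_p$ on the assignments of weight $t$. It has depth $O(\log|C|)$ over a fixed finite subset of $[B]$, whose members depend on all their arguments. Rewriting it over $B$ gives the required formula. ∎
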